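# Integrals of maximal monotone multifunctions and complemented copies of $\ell^1$

Claude

*Autonomous unpublished manuscript*

## Introduction

Our aim is to carry Rockafellar's sum theorem from two multifunctions on a reflexive space to integrals of measurable families on nonreflexive spaces, and to identify the Banach spaces in which Gossez's type (D) survives such an integration. Throughout, $E$ is a nonzero real Banach space and $E^*$ is its dual.

Rockafellar's theorem [19], in the form given by Simons in [22], Theorem 26, states that $S_1+S_2$ is maximal monotone if $E$ is reflexive, $S_1$ and $S_2$ are maximal monotone, and $\operatorname{co}D(S_1)\cap\operatorname{int}\operatorname{co}D(S_2)\ne\emptyset$. Yang [26] has shown that reflexivity cannot simply be deleted, even for $E=c_0$ (see also Boţ [5]). It can be deleted if both multifunctions are of type (D), and the sum is then of type (D) (Voisei–Zălinescu [24], Marques Alves–Svaiter [17]). It can also be deleted if the two domains have a common interior point (Borwein [4], Voisei–Zălinescu [25]).

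Much less is known about integrals. Bianchi–Hachem ([3], Proposition 3.1) prove the maximality of the mean of a random maximal monotone multifunction on $\mathbb R^N$. They assume an integrable bound on a ball, moment bounds, linear regularity of the domains and a rate of convergence for the resolvents. In Salim's law of large numbers in Hilbert space [21], the maximality of the mean is a hypothesis. For subdifferentials there is a developed theory, in which a normal cone has to be added to the integral (Ioffe–Levin [12], Rockafellar [20], Correa–Hantoute–Pérez-Aros [7]).

Let $(S_t)_{t\in T}$ be a measurable family of maximal monotone multifunctions over a complete $\sigma$–finite measure space. Unless $T$ consists of point masses, we suppose that $E$ is separable, and that $D(S_t)$ has nonempty interior for almost every $t$ that is not a point mass. Write $I_B$ for the pointwise weak\* integral of the family over $B$, and $I:=I_T$. Let $N_K$ be the normal cone to the set $K$ of points at which the integral exists once finitely many point masses have been discarded. Our constraint qualification is the "splitting condition":
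$$\operatorname{co}D(I_B)-\operatorname{co}D(I_{T\setminus B})\ \text{ is absorbing whenever } B \text{ and } T\setminus B \text{ have positive measure.}$$

In this setting, our main result, Theorem 11, is that *if $T$ is finite or $E$ contains no complemented copy of $\ell^1$, every $S_t$ is of type (D), and the splitting condition holds, then $I+N_K$ is maximal monotone of type (D).* No domination or moment condition is needed. The spaces allowed include the reflexive spaces, $c_0$, the James space and all spaces of continuous functions on compact sets. If $T=\{1,2\}$ then $K=E$ and the normal cone disappears, so the result contains [22], Theorem 26.

Theorem 12 shows that the condition on $E$ is exact: *if $E$ contains a complemented copy of $\ell^1$ and $T$ contains infinitely many disjoint sets of positive measure, then type (D) is lost for some family satisfying all the other hypotheses.* In Theorem 14 we prove, in the same setting but with no assumption about $\ell^1$ or type (D), that *$I+N_K$ is maximal monotone whenever $\operatorname{co}D(I)$ has an interior point.*

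The proofs have two halves. In Lemma 7, we produce a finitely additive, bidual solution of the "perfect square" problem of [22]. The argument follows that for the "$\gamma$–condition" in [22], with Nikodym's boundedness theorem supplying the constant. In Lemmas 8–10, we turn this solution into pointwise information. The main difficulty there is that an element of $E^{**}$ cannot in general be taken inside a weak\* integral. Remarks 15–17 show that the normal cone and the interior condition cannot be omitted, and that two natural variants of the results are false. Remark 18 records a question that we have not settled.

## Multifunctions of type (D)

We write $G(S)$ and $D(S)$ for the graph and domain of $S\colon E\to2^{E^*}$, and $\widehat x$ for the image of $x\in E$ in $E^{**}$. A set $A\subset E$ is *absorbing* if $\bigcup_{\lambda>0}\lambda A=E$. By [15], a maximal monotone multifunction $S$ is of *type (D)* if, and only if, it satisfies Simons's condition (NI):
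$$(x^*,x^{**})\in E^*\times E^{**}\quad\Longrightarrow\quad\inf_{(s,s^*)\in G(S)}\langle s^*-x^*,\widehat s-x^{**}\rangle\le0 .$$
The reader may take this as the definition. It is automatic when $E$ is reflexive.

We shall use the following known results. Part (a) is due to Fitzpatrick [9]. Part (b) goes back to Gossez [10], and can be found in this form in [16] and [23]. Part (c) is due to Marques Alves–Svaiter ([13], [14]; see also [24]).

**Theorem 1.** *(a) Let $S$ be maximal monotone and*
$$\varphi_S(x,x^*):=\sup_{(s,s^*)\in G(S)}\big[\langle x,s^*\rangle+\langle s,x^*\rangle-\langle s,s^*\rangle\big].$$
*Then $\varphi_S$ is convex and $\varphi_S(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly on $G(S)$.*

*(b) Let $S$ be maximal monotone of type (D), $w^*\in E^*$ and $\varepsilon>0$. Then some $(s,s^*)\in G(S)$ satisfies*
$$\tfrac12\|s\|^2+\tfrac12\|s^*-w^*\|^2+\langle s,s^*-w^*\rangle\le\varepsilon .$$

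*(c) Let $\theta$ be a proper, convex, lower semicontinuous function on $E\times E^*$. Suppose that $\theta(x,x^*)\ge\langle x,x^*\rangle$ on $E\times E^*$, and that its conjugate satisfies $\theta^*(x^*,x^{**})\ge\langle x^*,x^{**}\rangle$ on $E^*\times E^{**}$. Then*
$$\{(x,x^*)\colon\ \theta^*(x^*,\widehat x)=\langle x,x^*\rangle\}$$
*is the graph of a maximal monotone multifunction of type (D).*

## The integral of a family

From now on, $(T,\Sigma,\mu)$ is a complete $\sigma$–finite measure space. We say that $B\in\Sigma$ *splits* $T$ if both $B$ and $T\setminus B$ have positive measure, and we suppose that some set does. We say that $T$ is *essentially finite* if it contains no infinite disjoint sequence of sets of positive measure. Let $T_0$ be the countable set of point masses, that is, of points $t$ with $\{t\}\in\Sigma$ and $\mu\{t\}>0$. Put $T_1:=T\setminus T_0$.

Let $S_t\colon E\to2^{E^*}$ $(t\in T)$ be maximal monotone, and write $\varphi_t:=\varphi_{S_t}$. If $T_1=\emptyset$, every function on $T$ is measurable and we assume nothing more. If $T_1\neq\emptyset$, **we suppose that $E$ is separable and that the family is measurable.** This means that $\{(t,x,x^*)\colon x^*\in S_tx\}$ belongs to the product of $\Sigma$, the Borel $\sigma$–algebra of $E$ and the weak\* Borel $\sigma$–algebra of $E^*$. Measurability of $E^*$–valued functions always refers to the last of these.

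In the separable case, $(E^*,w^*)$ is a Souslin space, and the norm and the pairing are measurable. So we can use the *selection theorem* ([6], Theorems III.22 and III.23): *if $Y$ is a Souslin space and $\Gamma\subset T\times Y$ is product measurable, then the projection of $\Gamma$ on $T$ belongs to $\Sigma$, and $\Gamma$ has a measurable selection on that projection.* In particular, $t\mapsto\varphi_t(\xi(t),u(t))$ is measurable whenever $\xi$ and $u$ are. A *graph selection* is a pair $(s,s^*)$ of measurable functions with $s^*(t)\in S_t(s(t))$ a.e. We write $|u|$ for the function $t\mapsto\|u(t)\|$.

Let $\mathcal P$ be the space of functions $u\colon T\to E^*$ such that $\langle h,u\rangle\in L^1(\mu)$ for all $h\in E$. By the closed graph theorem, $h\mapsto\langle h,u\rangle$ is then a bounded operator into $L^1(\mu)$. So the weak\* integral $\int_Bu\in E^*$ is defined by $\langle h,\int_Bu\rangle:=\int_B\langle h,u\rangle\,d\mu$.

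**Definition 2.** For $B\in\Sigma$ and $x\in E$, let
$$I_Bx:=\Big\{\textstyle\int_Bu\colon\ u\in\mathcal P,\ u(t)\in S_tx\text{ for almost all }t\in B\Big\},$$
and let $I:=I_T$. Let $K$ be the union of the sets $D(I_{T\setminus H})$ over all finite $H\subset T_0$. For $x\in K$, put
$$N_Kx:=\{x^*\in E^*\colon\ \langle a-x,x^*\rangle\le0\text{ for all }a\in K\},$$
and put $N_Kx:=\emptyset$ otherwise. The *interior condition* is
$$\operatorname{int}D(S_t)\ne\emptyset\quad\text{for almost all }t\in T_1. \tag{2.1}$$
If $F$ is a closed subspace of $E$, the *splitting condition relative to $F$* is
$$B\text{ splits }T\quad\Longrightarrow\quad\operatorname{co}D(I_B)-\big(F\cap\operatorname{co}D(I_{T\setminus B})\big)\text{ is absorbing.} \tag{2.2}$$
The *splitting condition* is the weakest of these conditions, namely that with $F=E$.

Clearly $I+N_K$ is monotone and has domain $D(I)$. Condition (2.1) is vacuous for series. Subspaces $F\neq E$ will be needed only for Theorem 14.

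The geometry of $E$ enters through the next lemma.

**Lemma 3.** *Suppose that $T$ is essentially finite or that $E$ contains no complemented copy of $\ell^1$. Then, for all $u\in\mathcal P$, the set function $B\mapsto\int_Bu$ is countably additive in norm.*

**Proof.** The first case is trivial. In the second, let $B_1,B_2,\dots\in\Sigma$ be disjoint. All finite sums $\sum_k\pm\int_{B_k}u$ are bounded by the norm of the operator $h\mapsto\langle h,u\rangle$, so $\sum_k\int_{B_k}u$ is weakly unconditionally Cauchy. We now use two theorems of Bessaga–Pełczyński [2]. Since $E$ contains no complemented copy of $\ell^1$, $E^*$ contains no copy of $c_0$. In a space with no copy of $c_0$, every weakly unconditionally Cauchy series converges in norm. Testing against elements of $E$ identifies the sum as $\int_{\bigcup_kB_k}u$. ∎

## Simple functions and the splitting lemma

Let $Z$ be the space of measurable functions $T\to E$ with finitely many values, modulo null functions. We give $Z$ the norm
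$$\|\xi\|:=\inf\Big\{\textstyle\sum_i\|f_i\|_\infty\|h_i\|\colon\ \xi=\sum_if_ih_i\Big\},$$
where the sums are finite, the $f_i$ are measurable real functions with finitely many values, and $h_i\in E$. We identify $E$ with the constant functions. We write $[\xi,m]$ for the pairing of $Z$ and $Z^*$, and $\overline m\in E^*$ for the restriction of $m\in Z^*$ to $E$.

For $m\in Z^*$ and $h\in E$, the set function $m_h(B):=[1_Bh,m]$ is bounded and finitely additive, and vanishes on null sets. Further, $\|m\|$ is the supremum of the total variations of $m_h$ over $\|h\|\le1$. Each $u\in\mathcal P$ defines an element of $Z^*$ by $[\xi,u]:=\int\langle\xi,u\rangle\,d\mu$, and $\overline u=\int_Tu$.

Call a set function *singular* if there exist measurable sets $A_k\uparrow T$ such that it vanishes on all measurable subsets of each $A_k$. Call $n\in Z^*$ *singular* if every $n_h$ is singular. The singular functionals form a subspace of $Z^*$. The Yosida–Hewitt theorem [27] states that a bounded finitely additive set function $\nu$ vanishing on null sets is uniquely the sum of a singular one and a measure $f\,d\mu$ with $f\in L^1(\mu)$. Moreover, $\|f\|_1$ is at most the total variation of $\nu$.

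An *exact pair* is a graph selection that belongs to $Z\times\mathcal P$. Here is the "splitting lemma".

**Lemma 4.** *Suppose that (2.2) holds, $\mathcal M\subset Z^*$, and*
$$\sup_{m\in\mathcal M}[\alpha-b,m]<\infty\quad\text{for every exact pair }(\alpha,\alpha^*)\text{ and every }b\in F. \tag{4.1}$$
*Then $\mathcal M$ is bounded.*

**Proof.** Let $B$ split $T$ and $h\in E$. Choose $\lambda>0$, $a\in\operatorname{co}D(I_B)$ and $b\in F\cap\operatorname{co}D(I_{T\setminus B})$ with $\lambda h=a-b$. The function
$$b+\lambda1_Bh=1_Ba+1_{T\setminus B}b$$
is a convex combination of functions $1_Ba'+1_{T\setminus B}b'$ with $a'\in D(I_B)$ and $b'\in D(I_{T\setminus B})$. Each of these is the first member of an exact pair. So (4.1), applied also with $-h$ in place of $h$, gives $\sup_{m\in\mathcal M}|m_h(B)|<\infty$. By additivity, this holds for all $B\in\Sigma$.

Nikodym's boundedness theorem ([8], Theorem I.3.1) states that a setwise bounded family of bounded finitely additive set functions on a $\sigma$–algebra is uniformly bounded. Thus, for each $h$, the $m_h$ $(m\in\mathcal M)$ are bounded in total variation. Now apply the uniform boundedness theorem to the operators $h\mapsto m_h$ on $E$. ∎

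## Two convex sets of triples

In this section and the next, we suppose that the splitting condition holds. In particular, there is an exact pair. The set $\mathcal A$ below plays the part of the "big convexification" of [22].

**Definition 5.** For $(\xi,u)\in Z\times\mathcal P$, let
$$\Phi(\xi,u):=\int\varphi_t(\xi(t),u(t))\,d\mu(t).$$
By Theorem 1(a), $\Phi$ is well defined and convex, and $\Phi(\xi,u)\ge[\xi,u]$, with equality for exact pairs. Call $(\xi,u)$ *admissible* if $\Phi(\xi,u)<\infty$. For singular $n$, let
$$\sigma(n):=\sup\{[\xi,n]\colon\ (\xi,u)\text{ is admissible}\}.$$
Let $\mathcal A\subset Z\times Z^*\times\mathbb R$ be the set of triples $(\xi,u+n,c)$ such that $\xi\in Z$, $u\in\mathcal P$, $n$ is singular and $\Phi(\xi,u)+\sigma(n)\le c$. Let $\mathcal B$ be the set of triples $(m,x^{**},r)\in Z^*\times E^{**}\times\mathbb R$ such that
$$(\xi,q,c)\in\mathcal A\quad\Longrightarrow\quad[\xi,m]+\langle\overline q,x^{**}\rangle-c\le r. \tag{5.1}$$

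Both sets are convex, and $\mathcal B$ is weak\* closed.

**Lemma 6.** *Let $(\xi,q,c)\in\mathcal A$, and let $(\alpha,\alpha^*)$ be an exact pair. Then*
$$[\xi,q]\le c\qquad\text{and}\qquad[\alpha,q]+[\xi,\alpha^*]-[\alpha,\alpha^*]\le c. \tag{6.1}$$
*Further, if $(m,x^{**},r)\in\mathcal B$ then*
$$[\alpha,m]\le r+[\alpha,\alpha^*]-\langle\overline{\alpha^*},x^{**}\rangle. \tag{6.2}$$

**Proof.** Write $q=u+n$ as in Definition 5. The pair $(\xi,u)$ is admissible, so $[\xi,n]\le\sigma(n)$. Adding $[\xi,u]\le\Phi(\xi,u)$ gives the first inequality. The definition of $\varphi_t$ gives $[\alpha,u]+[\xi,\alpha^*]-[\alpha,\alpha^*]\le\Phi(\xi,u)$, and adding $[\alpha,n]\le\sigma(n)$ gives the second. Finally, (6.2) holds because $(\alpha,\alpha^*,[\alpha,\alpha^*])\in\mathcal A$. ∎

The next lemma supplies elements of $\mathcal B$. We regard $F^{**}$ as a subspace of $E^{**}$.

**Lemma 7.** *Suppose that (2.2) holds, $w\in F$ and $w^*\in E^*$. Then there exists $(m,x^{**},r)\in\mathcal B$ such that $x^{**}\in F^{**}$ and*
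$$r+\tfrac12\|x^{**}-\widehat w\|^2+\tfrac12\|(\overline m-w^*)|_F\|^2\le\langle w,\overline m\rangle+\langle w^*,x^{**}\rangle-\langle w,w^*\rangle. \tag{7.1}$$

**Proof.** For $(y,y^*)\in F\times F^*$, put
$$j(y,y^*):=\tfrac12\|y-w\|^2+\tfrac12\|y^*-w^*|_F\|^2-\langle y,w^*\rangle-\langle w,y^*\rangle+\langle w,w^*\rangle .$$
Then $j$ is convex and continuous, and $j(y,y^*)\ge-\langle y,y^*\rangle$. The sum of $j$ and any continuous linear functional is bounded below. We claim that there exists $\gamma\ge0$ such that
$$(\xi,q,c)\in\mathcal A\text{ and }y\in F\quad\Longrightarrow\quad c+\gamma\|\xi-y\|+j(y,\overline q|_F)\ge0. \tag{7.2}$$

Suppose not. For each integer $k\ge1$, choose $(\xi_k,q_k,c_k)$ and $y_k$ violating (7.2) with $\gamma=k$, and put $j_k:=j(y_k,\overline{q_k}|_F)$. By the first inequality in (6.1),
$$0>c_k+k\|\xi_k-y_k\|+j_k\ge[\xi_k-y_k,q_k]+k\|\xi_k-y_k\|,$$
so $\|q_k\|>k$. Now let $(\alpha,\alpha^*)$ be an exact pair and $b\in F$. If $k\ge\|\alpha^*\|_{Z^*}$, the second inequality in (6.1) gives
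$$0>c_k+k\|\xi_k-y_k\|+j_k\ge[\alpha,q_k]+\langle y_k,\overline{\alpha^*}\rangle-[\alpha,\alpha^*]+j_k .$$
Hence
$$[\alpha-b,q_k]\le[\alpha,\alpha^*]-\big(\langle y_k,\overline{\alpha^*}\rangle+\langle b,\overline{q_k}\rangle+j_k\big).$$
The expression in parentheses is bounded below independently of $k$. By Lemma 4, $(q_k)$ is bounded. This contradiction proves (7.2).

On the normed space $Z\times F^*$, define
$$f(\xi,y^*):=\inf\{c\colon(\xi,q,c)\in\mathcal A,\ \overline q|_F=y^*\},\qquad g(\xi,y^*):=\inf_{y\in F}\big[\gamma\|\xi-y\|+j(y,y^*)\big].$$
Both functions are convex. The function $g$ is real valued and bounded above on bounded sets, hence continuous. The function $f$ is not identically $\infty$, and $f\ge-g$ by (7.2). By the Hahn–Banach sandwich theorem, there exist $m\in Z^*$, $x^{**}\in F^{**}$ and $r\in\mathbb R$ such that
$$f(\xi,y^*)\ge[\xi,m]+\langle y^*,x^{**}\rangle-r\ge-g(\xi,y^*)\quad\text{on }Z\times F^*.$$
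The first inequality gives (5.1). Taking $\xi=y\in F$ in the second gives
$$r\le\langle y,\overline m\rangle+\langle y^*,x^{**}\rangle+j(y,y^*).$$
With $y=w+p$ and $y^*=w^*|_F+p^*$, the right side equals the right side of (7.1) plus
$$\langle p,\overline m-w^*\rangle+\tfrac12\|p\|^2+\langle p^*,x^{**}-\widehat w\rangle+\tfrac12\|p^*\|^2 .$$
We obtain (7.1) by taking the infimum over $(p,p^*)\in F\times F^*$. ∎

## The density lemma

In this section we suppose also that the interior condition (2.1) holds. By the local boundedness theorem ([18], Theorem 2.28), for almost all $t\in T_1$ there is then an open ball $U_t\subset D(S_t)$ such that $S_t(U_t)$ is bounded. We do not need $U_t$ to depend measurably on $t$.

Call $x^{**}\in E^{**}$ *regular* if, for every $u\in\mathcal P$, the set function $B\mapsto\langle\int_Bu,x^{**}\rangle$ is countably additive. In this case, let $\Lambda u\in L^1(\mu)$ be its Radon–Nikodym derivative. Then $\Lambda$ is linear, and
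$$\Lambda(1_Bu)=1_B\Lambda u\qquad\text{and}\qquad|\Lambda u|\le\|x^{**}\|\,|u|\quad\text{a.e.} \tag{7.3}$$
If $u\colon T\to E^*$ is merely measurable, $T$ is a countable union of sets $B$ with $1_Bu\in\mathcal P$, and we define $\Lambda u:=\Lambda(1_Bu)$ on each of them. This extension is well defined and linear, and still satisfies (7.3).

If $x\in E$ then $\widehat x$ is regular, and $\Lambda u=\langle x,u\rangle$. In general, $\Lambda u$ is a substitute for $t\mapsto\langle u(t),x^{**}\rangle$, which we do not know to be measurable.

The gluing argument at the start of the next proof is familiar from the theory of convex integral functionals (see [20]).

**Lemma 8.** *Let $(m,x^{**},r)\in\mathcal B$, with $x^{**}$ regular. Then there exist $v\in\mathcal P$, a singular $n\in Z^*$ and $\rho\in L^1(\mu)$ such that $m=v+n$,*
$$\int\rho\,d\mu+\sigma(n)\le r,\qquad\langle\overline n,x^{**}\rangle\le\sigma(n), \tag{8.1}$$
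*and, for every graph selection $(s,s^*)$,*
$$\langle s,v\rangle+\Lambda s^*-\langle s,s^*\rangle\le\rho\quad\text{a.e.} \tag{8.2}$$

**Proof.** For $h\in E$, let $Lh$ be the density of the countably additive part of $m_h$. Then $L\colon E\to L^1(\mu)$ is bounded and linear. Extend it to $Z$ by $L(\sum_i1_{B_i}h_i):=\sum_i1_{B_i}Lh_i$. The formula
$$[\xi,n]:=[\xi,m]-\int L\xi\,d\mu$$
defines a singular $n\in Z^*$.

*Proof of (8.1).* For admissible $(\xi,u)$, put
$$e_{\xi,u}:=L\xi+\Lambda u-\varphi_t(\xi,u)\in L^1(\mu).$$
Let $(\xi',u')$ also be admissible, and choose $A_k\uparrow T$ with $[1_{A_k}(\xi-\xi'),n]=0$. The pair equal to $(\xi,u)$ on $A_k$ and to $(\xi',u')$ elsewhere is admissible. So (5.1) gives
$$\int_{A_k}e_{\xi,u}\,d\mu+\int_{T\setminus A_k}e_{\xi',u'}\,d\mu+[\xi',n]\le r .$$
Let $k\to\infty$, and then take the supremum over $(\xi',u')$. We find that $\sigma(n)$ is finite and
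$$\int e_{\xi,u}\,d\mu+\sigma(n)\le r.$$
By gluing again, the functions $e_{\xi,u}$ are closed under finite maxima. Their essential supremum $\rho$ is therefore the limit of an increasing sequence of them. By monotone convergence, $\rho$ is integrable and satisfies the first inequality in (8.1). For the second, fix an admissible pair $(\xi,u)$, apply (5.1) to
$$\big(\xi,\ u+kn,\ \Phi(\xi,u)+k\sigma(n)\big)\in\mathcal A,$$
divide by $k$, and let $k\to\infty$.

We note next that, for every $a\in E$ and every measurable $u\colon T\to E^*$,
$$La+\Lambda u\le\rho+\varphi_t(a,u)\quad\text{a.e.} \tag{8.3}$$
Indeed, the set where $\varphi_t(a,u(t))<\infty$ is a countable union of sets $B$ of finite measure on which $|u|$ and $\varphi_t(a,u)$ are bounded. The pair equal to $(a,u)$ on such a set $B$ and to a fixed exact pair elsewhere is admissible. This gives (8.3) on $B$.

*Construction of $v$.* For $t\in T_0$, let $v(t)$ be the bounded linear functional $h\mapsto(Lh)(t)$. If $T_1\ne\emptyset$, let $Q$ be a countable dense $\mathbb Q$–linear subspace of $E$, and fix representatives of the functions $La$ $(a\in Q)$. For almost all $t$, the map $a\mapsto(La)(t)$ is $\mathbb Q$–linear on $Q$.

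For $a\in Q$, select $u_a(t)\in S_ta$ measurably on $\{t\colon a\in D(S_t)\}$, and put $u_a:=0$ elsewhere. By (8.3), (7.3) and Theorem 1(a),
$$La\le\rho+(\|a\|+\|x^{**}\|)\,|u_a|\quad\text{a.e. on that set.}$$
Consequently, for almost all $t\in T_1$, the map $a\mapsto(La)(t)$ is bounded above on $Q\cap U_t$. Being $\mathbb Q$–linear, it is then Lipschitz on $Q$, and extends to some $v(t)\in E^*$. Put $v:=0$ on the exceptional null set. We have $\langle h,v\rangle=Lh$ a.e. for $h\in Q$, and hence for all $h\in E$ by the continuity of $L$. Thus $v\in\mathcal P$ and $m=v+n$.

*Proof of (8.2).* Write $e$ for the left side of (8.2). At a point $t\in T_0$, the inequality follows from (8.3) with $a:=s(t)$ and $u:=s^*$.

To deal with $T_1$, let $a\in Q$ and $k\in\mathbb N$, and put $z:=s+k(a-s)$. Then $a=(1-\frac1k)s+\frac1kz$. On the measurable set where $z(t)\in D(S_t)$, select $z^*(t)\in S_t(z(t))$ measurably, and put $z^*:=0$ elsewhere. Apply (8.3) with $u:=(1-\frac1k)s^*+\frac1kz^*$. By the convexity of $\varphi_t$ and (7.3), we have, a.e. on that set,
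$$\big(1-\tfrac1k\big)e\le\rho+\tfrac1k\Big(|z|\,|v|+\big(\|x^{**}\|+|z|\big)|z^*|\Big).$$
Fix $t\in T_1$ for which $U_t$ exists and which lies outside the countably many exceptional null sets. For each $k$, the density of $Q$ allows us to choose $a$ so that $z(t)\in U_t$. With these choices, $z(t)$ and $z^*(t)$ are bounded independently of $k$. Letting $k\to\infty$ gives $e(t)\le\rho(t)$. ∎

We apply the density lemma first to elements of $E$.

**Lemma 9.** *Let $x\in E$ and $(m,\widehat x,r)\in\mathcal B$. Then $r\ge\langle x,\overline m\rangle$. If equality holds then $\overline m\in Ix+N_Kx$.*

**Proof.** Let $v$, $n$ and $\rho$ be as in Lemma 8. The set
$$\{(t,s,s^*)\colon\ s^*\in S_ts,\ \langle s,v(t)\rangle+\langle x,s^*\rangle-\langle s,s^*\rangle>\rho(t)\}$$
has a null projection on $T$, since otherwise the selection theorem would give a graph selection violating (8.2). So $\varphi_t(x,v)\le\rho$ a.e. By (8.1),
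$$r-\langle x,\overline m\rangle\ge\int\big[\varphi_t(x,v)-\langle x,v\rangle\big]\,d\mu+\big[\sigma(n)-\langle x,\overline n\rangle\big],$$
and both brackets are nonnegative. This proves the inequality.

If equality holds, then $v(t)\in S_tx$ a.e. by Theorem 1(a), so $\overline v\in Ix$. Also $\sigma(n)=\langle x,\overline n\rangle$. Let $a\in K$. There is an exact pair $(\alpha,\alpha^*)$ with $\alpha=a$ outside a finite subset of $T_0$. A singular functional vanishes on functions supported by such a subset, so
$$\langle a,\overline n\rangle=[\alpha,n]\le\sigma(n)=\langle x,\overline n\rangle .$$
Hence $\overline n\in N_Kx$, and $\overline m=\overline v+\overline n\in Ix+N_Kx$. ∎

The proof of the next lemma is a measurable version of the known argument that leads from approximate perfect squares to (NI) (see [14] and [23]).

**Lemma 10.** *Suppose that every $S_t$ is of type (D). Let $(m,x^{**},r)\in\mathcal B$, with $x^{**}$ regular. Then $r\ge\langle\overline m,x^{**}\rangle$.*

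**Proof.** Let $v$, $n$ and $\rho$ be as in Lemma 8. By (8.1), it suffices to prove that $\Lambda v\le\rho$ a.e.

Let $\kappa$ be the essential supremum of the functions $\Lambda p-\frac12|p|^2$ over all measurable $p\colon T\to E^*$. By (7.3), $0\le\kappa\le\frac12\|x^{**}\|^2$. Let $\varepsilon>0$. The function $\kappa$ is the supremum of a sequence of these functions. So, by gluing along a countable partition, we obtain a measurable $p$ such that
$$\Lambda p-\tfrac12|p|^2\ge\kappa-\varepsilon\quad\text{a.e.}$$
By Theorem 1(b) and the selection theorem, there is a graph selection $(s,s^*)$ such that $d:=s^*-v-p$ satisfies
$$\tfrac12|s|^2+\tfrac12|d|^2+\langle s,d\rangle\le\varepsilon .$$
We also have $\langle s,p\rangle\le\frac12|s|^2+\frac12|p|^2$ and $\Lambda(-d)\le\kappa+\frac12|d|^2$. Thus (8.2) gives, a.e.,
$$\begin{aligned}
\Lambda v-\rho&\le\langle s,s^*-v\rangle-\Lambda(s^*-v)\\
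&=\langle s,d\rangle+\langle s,p\rangle+\Lambda(-d)-\Lambda p\\
&\le\big(\langle s,d\rangle+\tfrac12|s|^2+\tfrac12|d|^2\big)+\big(\kappa+\tfrac12|p|^2-\Lambda p\big)\le2\varepsilon .
\end{aligned}$$
Now let $\varepsilon\to0$ along a sequence. ∎

## The integral of a family of type (D)

We can now prove the main result.

**Theorem 11.** *Suppose that $T$ is essentially finite or that $E$ contains no complemented copy of $\ell^1$. If $T_1\ne\emptyset$, let $E$ be separable. Let $(S_t)_{t\in T}$ be a measurable family of maximal monotone multifunctions of type (D) satisfying the interior condition and the splitting condition. Then $I+N_K$ is maximal monotone of type (D).*

**Proof.** By Lemma 3, every element of $E^{**}$ is regular. Put
$$\mathcal C:=\{(\overline m,x^{**},r)\colon\ (m,x^{**},r)\in\mathcal B\}\subset E^*\times E^{**}\times\mathbb R .$$
This set is convex, and it is nonempty by Lemma 7.

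We first show that $\mathcal C$ is weak\* closed. Suppose that $(m_i,x_i^{**},r_i)$ is a net in $\mathcal B$ whose image in $\mathcal C$ is bounded and weak\* convergent. By (6.2) and the boundedness of $(\overline{m_i})$, the set of the $m_i$ satisfies (4.1) with $F=E$. So it is bounded, by Lemma 4. By the Banach–Alaoglu theorem, a subnet of $(m_i)$ converges weak\* in $Z^*$. Since $\mathcal B$ is weak\* closed, the limit of $(\overline{m_i},x_i^{**},r_i)$ lies in $\mathcal C$. The Krein–Šmulian theorem now shows that $\mathcal C$ is weak\* closed.

The set $\mathcal C$ is stable under increasing $r$. By Lemma 10, it is therefore the epigraph of a proper, convex, weak\* lower semicontinuous function $\psi$ such that
$$\psi(x^*,x^{**})\ge\langle x^*,x^{**}\rangle\quad\text{on }E^*\times E^{**}.$$
For $(w,w^*)\in E\times E^*$, put
$$\theta(w,w^*):=\sup_{(x^*,x^{**},r)\in\mathcal C}\big[\langle w,x^*\rangle+\langle w^*,x^{**}\rangle-r\big].$$
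By the Fenchel–Moreau theorem, $\theta$ is proper, convex and lower semicontinuous, and $\theta^*=\psi$. By Lemma 7 with $F=E$, we have $\theta(w,w^*)\ge\langle w,w^*\rangle$. So Theorem 1(c) shows that
$$M:=\{(x,x^*)\colon\ \psi(x^*,\widehat x)=\langle x,x^*\rangle\}$$
is maximal monotone of type (D).

If $(x,x^*)\in M$, there exists $m\in Z^*$ with $\overline m=x^*$ and $(m,\widehat x,\langle x,x^*\rangle)\in\mathcal B$. By Lemma 9, $M\subset G(I+N_K)$. Since $I+N_K$ is monotone, $M=G(I+N_K)$. ∎

For the converse, we write Gossez's skew operator on $\ell^1$ (see [11]) as a sum of operators of rank two.

**Theorem 12.** *Suppose that $T$ is not essentially finite and that $E$ contains a complemented copy of $\ell^1$. If $T_1\ne\emptyset$, let $E$ be separable. Then there is a measurable family of continuous linear maximal monotone operators of type (D) such that $D(I)=E$, but $I+N_K=I$ is not of type (D). This family satisfies the interior condition and the splitting condition.*

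**Proof.** Choose a bounded linear map $P\colon E\to\ell^1$ and a bounded sequence $(e_k)$ in $E$ such that $Pe_k$ is the $k$th unit vector. Write $x_k:=(Px)_k$, and define $R_k\colon E\to E^*$ by
$$\langle y,R_kx\rangle:=y_k\sum_{i>k}x_i-x_k\sum_{i>k}y_i .$$
Choose disjoint $B_k\in\Sigma$ with $0<\mu(B_k)<\infty$. Put $S_t:=R_k/\mu(B_k)$ for $t\in B_k$, and $S_t:=0$ for all other $t$.

This family is measurable. Each $S_t$ is continuous, linear and skew, hence maximal monotone. Given $(x^*,x^{**})$, choose $s\in E$ such that $\widehat s$ agrees with $x^{**}$ on the finite–dimensional space spanned by $x^*$ and the range of $S_t$. Then $\langle S_ts-x^*,\widehat s-x^{**}\rangle=0$. So $S_t$ is of type (D).

Since $\sum_k|\langle y,R_kx\rangle|\le2\|Px\|\,\|Py\|$, we have $D(I)=E$, and
$$\langle y,Ix\rangle=\sum_ky_k\Big(\sum_{i>k}x_i-\sum_{i<k}x_i\Big).$$
The interior and splitting conditions are now clear, and $K=E$.

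Define $x^*\in E^*$ by $\langle x,x^*\rangle:=\sum_ix_i$, and let $x^{**}$ be a weak\* cluster point of $(\widehat{e_k})$. Then $\langle x^*,x^{**}\rangle=1$ and, for all $s\in E$,
$$\langle Is,x^{**}\rangle=\lim_k\langle e_k,Is\rangle=-\langle s,x^*\rangle .$$
As $\langle s,Is\rangle=0$, it follows that $\langle Is-x^*,\widehat s-x^{**}\rangle=1$ for all $s\in E$. Thus $I$ is not of type (D). ∎

Together, the two theorems give a characterization in which the constraint qualification takes a very simple form.

**Corollary 13.** *Suppose that $T$ is not essentially finite. If $T_1\neq\emptyset$, let $E$ be separable. Then the following are equivalent.*

*(a) $E$ contains no complemented copy of $\ell^1$.*

*(b) $I+N_K$ is maximal monotone of type (D) for every measurable family of maximal monotone multifunctions of type (D) that satisfies the interior condition and for which the affine hull of $D(I)$ is $E$.*

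**Proof.** If the affine hull of $D(I)$ is $E$, then the symmetric convex set $\operatorname{co}D(I)-\operatorname{co}D(I)$ spans $E$, and so is absorbing. Since $D(I)\subset D(I_B)$ for all $B\in\Sigma$, the splitting condition holds. Now apply Theorems 11 and 12. ∎

## Integrals whose domain has a solid convex hull

Under a stronger constraint qualification, we can apply Lemma 7 with finite–dimensional subspaces $F$, and the bidual plays no part. For two multifunctions, the next result is known (see [4] and [25]).

**Theorem 14.** *Let $E$ be any Banach space, separable if $T_1\ne\emptyset$. Let $(S_t)_{t\in T}$ be a measurable family of maximal monotone multifunctions satisfying the interior condition, and suppose that $\operatorname{int}\operatorname{co}D(I)\ne\emptyset$. Then $I+N_K$ is maximal monotone.*

**Proof.** Let $z\in\operatorname{int}\operatorname{co}D(I)$. Then (2.2) holds for every closed subspace $F$ containing $z$. Let $(w,w^*)\in E\times E^*$ satisfy
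$$(x,x^*)\in G(I+N_K)\quad\Longrightarrow\quad\langle x-w,x^*-w^*\rangle\ge0. \tag{14.1}$$
Let $F$ be a finite–dimensional subspace containing $z$ and $w$. Lemma 7 gives $(m_F,\widehat x,r)\in\mathcal B$ with $x\in F$, and (7.1) can be rewritten
$$\big[r-\langle x,\overline{m_F}\rangle\big]+\Big[\tfrac12\|x-w\|^2+\tfrac12\|(\overline{m_F}-w^*)|_F\|^2+\langle x-w,\overline{m_F}-w^*\rangle\Big]\le0 .$$
The first bracket is nonnegative by Lemma 9, and the second because $x-w\in F$. So both vanish. By Lemma 9 again, $(x,\overline{m_F})\in G(I+N_K)$. Now (14.1) forces $x=w$ and $\overline{m_F}|_F=w^*|_F$. Therefore
$$(m_F,\widehat w,\langle w,w^*\rangle)\in\mathcal B .$$

By (6.2), every exact pair $(\alpha,\alpha^*)$ satisfies
$$[\alpha-z,m_F]\le\langle w-z,w^*\rangle+[\alpha-w,\alpha^*],$$
and the right side does not depend on $F$. Lemma 4, applied with the subspace $\mathbb Rz$, shows that the $m_F$ are bounded. Direct the subspaces $F$ by inclusion, and let $m$ be a weak\* cluster point of $(m_F)$. Then $\overline m=w^*$ and $(m,\widehat w,\langle w,w^*\rangle)\in\mathcal B$. By Lemma 9, $w^*\in Iw+N_Kw$. ∎

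## The role of the hypotheses

**Remark 15.** *The normal cone cannot be omitted.* Take counting measure on $\mathbb N$, $E:=\mathbb R$ and $S_kx:=\max(0,kx-1)$. Then $G(I)=(-\infty,0]\times\{0\}$, which is not maximal monotone.

It can be omitted from Theorems 11 and 14 if $\operatorname{co}K$ is dense in $E$. More generally, it can be omitted if, for all $x\in D(I)$, each element of $N_Kx$ is the integral of some $u\in\mathcal P$ with $u(t)$ normal to $D(S_t)$ at $x$ a.e. Indeed, maximality then gives $S_tx+u(t)\subset S_tx$.

**Remark 16.** *The interior condition cannot be omitted from Theorem 11 or Theorem 14, even for subdifferentials on $\ell^2$.* For $x\in\ell^2$, put
$$f_k(x):=\max\big(k^{-1/3}\|x\|,\ x_k+1/k\big).$$
Let $A_k$ be independent Borel subsets of $[0,1]$, of Lebesgue measure $1/k$. Let $T$ be the set of those $t$ that lie in infinitely many $A_k$ and satisfy $\sum_k1_{A_k}(t)k^{-1/3}<\infty$. It has full measure, by the Borel–Cantelli lemma and the convergence of $\sum_k k^{-4/3}$. For $t\in T$, the function $g_t:=\sum_k1_{A_k}(t)f_k$ is convex, lower semicontinuous and finite at $0$. It is jointly Borel in $(t,x)$, so $S_t:=\partial g_t$ is a measurable family (see [1]).

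Let $x\ne0$, and put $J:=\{k\colon x_k+1/k\ge k^{-1/3}\|x\|\}$. For $k\in J$,
$$\|x\|/k\le k^{-2/3}x_k+k^{-5/3},$$
so $\sum_{k\in J}1/k<\infty$ by the Cauchy–Schwarz inequality. Choose $u_k\in\partial f_k(x)$. Then $\|u_k\|\le1$ for $k\in J$, and $\|u_k\|=k^{-1/3}$ otherwise. Hence $\sum_k\|u_k\|/k<\infty$. Also $\sum_kf_k(x)/k<\infty$. It follows that $\sum_k1_{A_k}u_k$ is Bochner integrable and belongs to $S_tx$ a.e. Thus $x\in D(I)$.

Now let $e_i$ be the $i$th unit vector. For $k\neq i$, the function $\lambda\mapsto f_k(\lambda e_i)$ is $k^{-1/3}$–Lipschitz and constant near $0$. For $k=i$, it equals $\lambda+1/i$ near $0$. By dominated convergence, $\lambda\mapsto g_t(\lambda e_i)$ has derivative $1_{A_i}(t)$ at $0$. An element of $\partial g_t(0)$ would therefore have infinitely many coordinates equal to $1$, which is impossible.

Consequently $K=D(I)=\ell^2\setminus\{0\}$ and $I+N_K=I$. Let $g$ be the continuous convex function $\sum_kf_k/k$. Integrating the subgradient inequality gives $G(I)\subset G(\partial g)$. Since $\partial g(0)\neq\emptyset$, $I$ is not maximal monotone.

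The same functions show that *$\mathcal P$ cannot be replaced by the Bochner integrable functions*, even when the interior condition holds. The series $\sum_kk^{-1}\partial f_k(x)$ has an absolutely summable selection for every $x\ne0$, while at $0$ its only selection is $(e_k/k)$.

**Remark 17.** For two multifunctions, one can weaken "is absorbing" to the Attouch–Brézis condition "generates a cone that is a closed subspace" (see [22], Remark 27, and [17], [24]). *The same weakening of the splitting condition makes Theorem 11 false, even for series in the plane.* Let $S_k$ be the subdifferential of
$$(p,q)\mapsto p^2+\max\big(p+4^{-k},\ 2^{-k}|q|\big).$$
If $p\ne0$, the first coordinates of the elements of $S_k(p,q)$ are bounded away from $0$ for large $k$. If $q\neq0$, then $S_k(0,q)=\{(0,2^{-k}\operatorname{sgn}q)\}$ for large $k$. Finally, $S_k(0,0)=\{(1,0)\}$.

So $D(I_B)=\mathbb R^2$ for finite $B$, and $D(I_B)=\{0\}\times(\mathbb R\setminus\{0\})$ for infinite $B$. Each set $\operatorname{co}D(I_B)-\operatorname{co}D(I_{T\setminus B})$ is thus a subspace. However, $\langle x,x^*\rangle\ge0$ on $G(I+N_K)$ and $0\notin D(I)$. So $I+N_K$ is not maximal monotone.

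**Remark 18.** Yang's example on $c_0$ [26] shows that type (D) cannot be removed from the hypotheses of Theorem 11, even if only maximality is wanted. The integral in Theorem 12 loses type (D), but it is still maximal monotone. We do not know whether maximality itself can fail when $E$ contains a complemented copy of $\ell^1$ and the other hypotheses of Theorem 11 hold. By Theorem 14, $\operatorname{co}D(I)$ would have empty interior in any such example.

## References

[1] H. Attouch, *Familles d'opérateurs maximaux monotones et mesurabilité*, Ann. Mat. Pura Appl. **120** (1979), 35–111.

[2] C. Bessaga and A. Pełczyński, *On bases and unconditional convergence of series in Banach spaces*, Studia Math. **17** (1958), 151–164.

[3] P. Bianchi and W. Hachem, *Dynamical behavior of a stochastic forward–backward algorithm using random monotone operators*, J. Optim. Theory Appl. **171** (2016), 90–120.

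[4] J. M. Borwein, *Maximality of sums of two maximal monotone operators in general Banach space*, Proc. Amer. Math. Soc. **135** (2007), 3917–3924.

[5] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).

[6] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics **580** (1977), Springer–Verlag.

[7] R. Correa, A. Hantoute and P. Pérez-Aros, *Characterizations of the subdifferential of convex integral functions under qualification conditions*, arXiv:1804.10705 (2018).

[8] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Mathematical Surveys **15** (1977), Amer. Math. Soc.

[9] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[10] J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. **34** (1971), 371–395.

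[11] J.-P. Gossez, *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proc. Amer. Math. Soc. **35** (1972), 88–92.

[12] A. D. Ioffe and V. L. Levin, *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. **26** (1972), 1–72.

[13] M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Anal. **15** (2008), 693–706.

[14] M. Marques Alves and B. F. Svaiter, *A new old class of maximal monotone operators*, J. Convex Anal. **16** (2009), 881–890.

[15] M. Marques Alves and B. F. Svaiter, *On Gossez type (D) maximal monotone operators*, J. Convex Anal. **17** (2010), 1077–1088.

[16] M. Marques Alves and B. F. Svaiter, *On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces*, J. Convex Anal. **18** (2011), 209–226.

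[17] M. Marques Alves and B. F. Svaiter, *A new qualification condition for the maximality of the sum of maximal monotone operators in general Banach spaces*, J. Convex Anal. **19** (2012), 575–589.

[18] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, second edition, Lecture Notes in Mathematics **1364** (1993), Springer–Verlag.

[19] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[20] R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math. **39** (1971), 439–469.

[21] A. Salim, *A strong law of large numbers for random monotone operators*, arXiv:1910.04405 (2019).

[22] S. Simons, *Techniques for maximal monotonicity*.

[23] S. Simons, *"Densities" and maximal monotonicity*, J. Convex Anal. **23** (2016), 1017–1050.

[24] M. D. Voisei and C. Zălinescu, *Strongly-representable monotone operators*, J. Convex Anal. **16** (2009), 1011–1033.

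[25] M. D. Voisei and C. Zălinescu, *Maximal monotonicity criteria for the composition and the sum under weak interiority conditions*, Math. Program. **123** (2010), 265–283.

[26] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).

[27] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc. **72** (1952), 46–66.
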